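# Limits of Analogue Feedback Systems with Saturating Transmitters at High SNR

Claude

*Autonomous unpublished manuscript*

*Abstract*–A Gaussian sample is sent over a Gaussian channel by a transmitter that only subtracts an offset, amplifies and saturates. The receiver sets the offset and gain through feedback. Platonov posed the task of minimizing the mean square error (MSE) of this system and solved a linearized version. We solve the nonlinear task asymptotically for high peak signal-to-noise ratio $S$. Over all adaptive controls and estimators, we find the best factor by which the MSE can fall per cycle above the floor set by feedback noise. For the hard limiter this factor is $(2\ln S-\ln\ln S-6.829\ldots+o(1))/S$. For a smooth odd characteristic that is concave on the positive half-line and whose slope has a Gaussian lower bound, it is $(K+o(1))/S$ with an explicit constant $K$. Only the error function gives the least value $K=3\sqrt3\pi/2$, and no peak-limited feedback encoder has a smaller constant.

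*Index Terms*— Feedback systems, analogue transmission, over-modulation, peak limitation, companding, lower bounds.

## I. Introduction

With noiseless feedback, a linear transmitter conveys a Gaussian sample over a Gaussian channel with the least MSE that information theory permits [3],[4]. Its output is unbounded, however, and every real amplifier saturates.

Platonov [1] included saturation in his model of the adaptive feedback communication system (AFCS). The transmitter stores the sample, subtracts an offset, and passes the difference through a limiter with adjustable gain. His "initial formulation" asks for the controls and estimates that minimize the MSE. He judged this task intractable and replaced it by a linear one, in which over-modulation has a small probability $\mu$ and is counted separately from the MSE (see also [2]). For noiseless feedback the linear task gives

$$P_n=\sigma_0^2\,(1+S/\alpha^2)^{-n}. \tag{1}$$

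Here $n$ is the number of cycles, $S$ is the peak signal-to-noise ratio (SNR), and the saturation factor $\alpha$ depends only on $\mu$.

This paper returns to the initial formulation, in which all errors count. We determine what replaces $\alpha^2$ in (1) as $S\to\infty$, with matching upper and lower bounds valid for all $n$.

1. For the limiter of [1], it is $2\ln S-\ln\ln S-6.829\ldots+o(1)$ (Theorem 1). No receiver can therefore sustain (1) with fixed $\alpha$ at high SNR.
2. For a continuously differentiable odd characteristic, concave on the positive half-line, it tends to an explicit limit. The limit is finite exactly when the slope is bounded below by a Gaussian function (Theorem 2).
3. In this class, the error function alone is asymptotically as good as the best peak-limited encoder (Theorem 3).

Earlier work on constrained feedback transmission has different aims. Wyner [5] limited the peak energy of a block. Posterior matching [6] attains capacity with a modulation curve that changes with the posterior distribution. Ben-Yishai and Shayevitz [7] use modulo arithmetic to obtain small error probability with noisy feedback. We know of no earlier matching bounds on the MSE decay for a fixed saturating characteristic in Gaussian noise.

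The closest results concern a single quantization of a Gaussian variable. There, uniform quantizers lose a logarithmic factor to overload [9], and the best compander follows the cube-root law [8]. A noiseless quantizer confines the remaining error to a bounded cell, whereas channel noise recreates Gaussian tails in every cycle. Our lower bounds show that no adaptive control avoids paying for these tails each time. Under a different criterion, the signal-to-noise-and-distortion ratio of one transmission, a limiter is the best characteristic [10].

Our algorithms recover from over-modulation by zooming, an idea from quantized control [11]-[13]. The potential used to analyse them refines the functional of Nair and Evans [12]. The bound for arbitrary encoders is a Gallager-function bound of a known type [14],[15], proved here for completeness.

Section II describes the model and Section III develops the two bounding methods. Sections IV and V treat the limiter and the soft characteristics. Section VI compares both with the Shannon boundary, and Section VII concludes.

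## II. Formal Description of the System

The sample $x$ is Gaussian with mean zero and variance $\sigma_0^2$. In cycle $k$ the receiver observes

$$y_k=A\,g\big(M_k(x+v_k-B_k)\big)+\xi_k . \tag{2}$$

The channel noises $\xi_k\sim N(0,1)$, the feedback and internal noises $v_k\sim N(0,\sigma_v^2)$, and $x$ are independent. We put $S=A^2$ and $L=\ln S$.

An *algorithm* chooses $M_k\ge0$ and $B_k$ as measurable, possibly randomized, functions of $y_1,\dots,y_{k-1}$. It then forms an estimate $\hat x_n$ from $y_1,\dots,y_n$. Let $P_n$ be the infimum of $E(x-\hat x_n)^2$ over all algorithms.

*Definition:* the *limiter* is $g(u)=\max(-1,\min(u,1))$. With it, (2) is model (4) of [1]. A *soft characteristic* is an odd, continuously differentiable function $g$ that is concave on $[0,\infty)$ and tends to $1$ at $+\infty$. Its slope $g'$ is nonnegative, even, and nonincreasing in $|u|$.

*Definition:* at a given $S$, a loss $\lambda>0$ is *unavoidable* if

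$$P_n\ge c\,\sigma_0^2(\lambda/S)^n, \tag{3}$$

and *achievable* if

$$P_n\le C\,[\sigma_0^2(\lambda/S)^n+\sigma_v^2]. \tag{4}$$

Each inequality must hold for all $n,\sigma_0,\sigma_v$. The positive constants $c,C$ may depend on $g$, $S$ and $\lambda$.

We write $\varphi$ for the standard normal density, $\bar\Phi$ for its upper tail, and $\gamma(I)=\int_I\varphi$. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $S\to\infty$ and are uniform in $n$, in the controls and in the state of the system.

## III. Optimization without Linearization

### A. Method for lower bounds

A receiver with noiseless feedback can imitate $v_k$ by perturbing $B_k$. For lower bounds we may therefore take $\sigma_v=0$.

For an integrable weight $p\ge0$ of bounded support, define

$$V_n(p)=\inf\int p(x)\,E[(x-\hat x_n)^2\mid x]\,dx ,$$

where the infimum is over $n$-cycle algorithms. Let $U_n(p,h)$ be the same infimum when an extra observation $h(x)+\xi$ precedes the $n$ cycles. These functions have the following properties.

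- $V_{n+1}(p)=\inf_h U_n(p,h)$, where $h(x)=Ag(M(x-B))$.
- $U_n(p,h)=V_n(p)$ if $h$ is constant on the support of $p$.
- Both are monotone and superadditive in $p$, being infima of nonnegative linear functionals.
- The weight $\omega\,p((x-z)/s)$ has value $\omega s^3V_n(p)$, because the controls absorb shifts and changes of scale. Reflection leaves $V_n$ unchanged, because $g$ is odd.

Fix $R\ge2$ and put $q=\varphi\,1_{[-R,R]}$ and $D_n=V_n(q)$. Then $P_n\ge\sigma_0^2D_n$ and $D_0>0$.

The method is to place a rescaled copy of $q$ under each unnormalized posterior. Suppose that

$$p(x)\varphi(y-h(x))\ge\omega(y)\,q\big((x-z(y))/s(y)\big)$$

for all $x,y$. Conditioning on the first observation gives

$$U_n(p,h)\ge D_n\int\omega(y)s(y)^3\,dy. \tag{5}$$

Let $h$ be affine on an interval $I\subset[-R,R]$, with slope in $[0,1/s]$, where $2Rs<|I|$. We claim that

$$U_n(\varphi1_I,h)\ge\Big(1-\frac{2Rs}{|I|}\Big)e^{-2R^2s}\,s^2\gamma(I)D_n. \tag{6}$$

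A receiver that sees $x/s+\xi$ can imitate any smaller slope by scaling and adding noise. So we may assume $h(x)=x/s$. In (5), take $z=sy$ and let $\omega$ be the minimum of $\varphi1_I$ on $[z-Rs,z+Rs]$. The integral in (5) becomes $s^2\int\omega\,dz$.

Map $I$ affinely and increasingly onto the interval obtained by removing length $Rs$ from each of its ends. The Jacobian is $1-2Rs/|I|$. If $z$ is the image of $t$, then $[z-Rs,z+Rs]$ lies in $I$ and within distance $2Rs$ of $t$. Since $|(\ln\varphi)'|\le R$ on $I$, we have $\omega\ge e^{-2R^2s}\varphi(t)$. Integration over $t$ proves (6).

We use (6) with $s=|I|/(2A)$ for a linear part of $h$, and with $s=|I|/(8R^3)$ for a constant $h$.

*Intermediate conclusion 1:* let $I\subset[-R,R]$ be an interval. If $A>R$ and $h$ is nondecreasing and affine on $I$ with values in $[-A,A]$, then

$$U_n(\varphi1_I,h)\ge\Big(1-\frac{3R^3}{A}\Big)\frac{\gamma(I)|I|^2}{4S}D_n. \tag{7}$$

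In all cases,

$$V_n(\varphi1_I)\ge\frac{\gamma(I)|I|^2}{128R^6}D_n. \tag{8}$$

### B. Method for upper bounds

Our algorithms store the offset $B$, which is also the estimate, the width $w=1/M$, and possibly a binary mode $j$. Put $u=(x-B)/w$. Initially $B=0$ and $w$ is a specified multiple of $\sigma_0$. Any prescribed width below $w_*=g'(0)AS\sigma_v$, including the initial one, is raised to $w_*$.

Write $v=\sigma_v\nu$ with $\nu$ standard normal. Since $g$ has Lipschitz constant $g'(0)$,

$$y=Ag(u)+\zeta,\qquad |\zeta|\le Z:=|\xi|+|\nu|/S .$$

The variable $Z$ is independent of $x$ and of the past. By the Cauchy–Schwarz inequality,

$$Z^2\le(1+S^{-2})(\xi^2+\nu^2),\qquad \Pr(Z\ge t)\le e^{-t^2/(2+2S^{-2})}. \tag{9}$$

Fix $\delta\in(0,1/8)$ and put $\ell=2+1/\delta$. Call a cycle *regular* if $Z<S^\delta$. We use a potential $\Psi=w^2W_j(u)$. Primes denote values after a cycle, before the width is raised to $w_*$. Both algorithms below satisfy two conditions for large $S$.

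(i) Every rule has $1/S\le w'/w\le S$ and $|B'-B|\le Sw$.

(ii) Each $W_j$ is even, is nondecreasing in $|u|$, and equals a multiple of $|u|^\ell$ for large $|u|$. Also $S^{-O(1)}\le W_j(u)/(1+|u|)^\ell\le S^{O(1)}$.

Suppose that for some $\lambda=O(L)$, for every state and every $x$,

$$E[\Psi'\,1_{\{Z<S^\delta\}}]\le(\lambda/S)\,\Psi. \tag{10}$$

Conditions (i) and (ii) give $\Psi'\le S^{O(1)}\Psi$ in every cycle. By (9), irregular cycles therefore add only $o(1/S)\Psi$ to the mean of $\Psi'$.

Now consider raising the width to $w_*$. If the resulting $u$ lies in the power-law range of $W_j$, the potential decreases, because $\ell>2$. Otherwise the resulting potential is at most $Cw_*^2$, with $C$ depending on $S$. Hence

$$E\Psi_{k+1}\le\frac{\lambda+o(1)}{S}\,E\Psi_k+Cw_*^2 .$$

Moreover $E\Psi_1\le C(\sigma_0^2+w_*^2)$ and $(x-B)^2\le C\Psi$. Iteration gives (4).

*Intermediate conclusion 2:* under (i), (ii) and (10), the loss $\lambda+\varepsilon$ is achievable for each $\varepsilon>0$ and all large $S$.

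## IV. Optimal System with the Limiter

Put $\kappa=(\sqrt2-1)^2/4$ and

$$\Lambda=2+2\ln\frac{\kappa S}{2\sqrt{\pi L}} . \tag{11}$$

### A. Lower boundary of the MSE

Take $R=3\sqrt L$ and define $a_0<a_1<a_2$ by

$$a_0=\sqrt{2L-5\ln L},\qquad a_1=\sqrt{2L},\qquad a_2=\sqrt{4L-20\ln L}.$$

Uniformly for $a\in[a_0,a_1]$,

$$2\bar\Phi(a)=(1+o(1))\,e^{-a^2/2}/\sqrt{\pi L}. \tag{12}$$

In particular, $\bar\Phi(a_0)$ has order $L^2/S$ and $\bar\Phi(a_1)=o(1/S)$. The *linear range* of a cycle is the interval $\{x:M|x-B|\le1\}$.

*Step (A): the cost of a saturated tail.* We show that, uniformly for $a\in[a_0,a_1]$,

$$V_{n+1}(\varphi1_{[a,R]})\ge(1-o(1))\,\kappa\,\bar\Phi(a)\,\frac{2L}{S}\,D_n. \tag{13}$$

The right side is $O(L^3S^{-2})D_n$. Consider any controls for the first cycle, and the two intervals $[a,a+1/L]$ and $[a_2,a_2+1/L]$. Each has Gaussian measure at least a constant times $L^9S^{-2}$.

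If the linear range misses one of them, $h$ is constant there. Then (8) gives at least a constant times $L^4S^{-2}D_n$, which is more than required.

Otherwise the linear range contains $I=[a+1/L,a_2]$. Here

$$\gamma(I)=(1-o(1))\bar\Phi(a),\qquad |I|^2/4=(1+o(1))\,2\kappa L ,$$

and (7) gives (13).

*Step (B): induction on the number of cycles.* Fix $\varepsilon>0$ and put $\theta=(\Lambda-\varepsilon)/S$, so that $2L/S=(1+o(1))\theta$. Assume $D_n\ge c\theta^n$ and $D_{n+1}\ge c\theta^{n+1}$. We bound $U_{n+1}(q,h)$ for arbitrary controls.

Suppose the linear range does not contain $[-a_0,a_0]$. Then $h$ is constant on $[a_0,R]$ or on $[-R,-a_0]$. By (13),

$$U_{n+1}(q,h)\ge(1-o(1))\,\kappa\bar\Phi(a_0)\,c\theta^{n+1}\ge c\theta^{n+2}.$$

In the remaining case, let $[-a_-,a_+]$ be the intersection of the linear range with $[-a_1,a_1]$. Put $a=(a_-+a_+)/2$. Apply (7) to this interval and (13) to each tail with $a_\pm<a_1$. If $a_\pm=a_1$, then $S\bar\Phi(a_\pm)=o(1)$, so its term may be included at a cost $o(1)$. Superadditivity gives

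$$U_{n+1}(q,h)\ge\frac{c\theta^{n+1}}{S}\Big[a^2+(1-o(1))\kappa S\big(\bar\Phi(a_-)+\bar\Phi(a_+)\big)-o(1)\Big].$$

By convexity of $\bar\Phi$ on $[0,\infty)$ and (12), the bracket is at least

$$a^2+(1-o(1))\frac{\kappa S}{\sqrt{\pi L}}\,e^{-a^2/2}-o(1).$$

For $d>0$ we have $\min_t(t+de^{-t/2})=2+2\ln(d/2)$. The bracket is therefore at least $\Lambda-o(1)$. It follows that $D_{n+2}\ge c\theta^{n+2}$ once $S$ exceeds a bound that depends only on $\varepsilon$.

To start the induction, note that every $h$ is affine on some subinterval of $[-1,1]$ of length $2/3$. Thus $D_1>0$ by (7), and we take $c=\min(D_0,D_1/\theta)$.

*Intermediate conclusion 3:* the loss $\Lambda-\varepsilon$ is unavoidable for all large $S$.

### B. Algorithm attaining the boundary

Choose the saturation factor $\alpha$ by

$$2\bar\Phi(\alpha)=\mu:=\frac{2}{\kappa S}\approx\frac{46.6}{S}. \tag{14}$$

By (12), $\alpha^2=\Lambda-2+o(1)$. Put

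$$\beta=\frac{\sqrt2+1}{2},\qquad r=\frac{\sqrt2-1}{2}+2\delta,\qquad \tau=1-\frac{2S^\delta}{A}.$$

Start in mode $0$ with $w=\alpha\sigma_0$. After each observation apply one of three rules.

1. *Acceptance.* If $|y|\le A-S^\delta$, set $B'=B+wy/A$ and $w'=\alpha w/A$, and go to mode $0$.
2. *Shift.* Otherwise, in mode $0$, set $B'=B+\beta w\,\mathrm{sign}\,y$ and $w'=rw$, and go to mode $1$.
3. *Expansion.* Otherwise, in mode $1$, keep $B$ and the mode, and set $w'=S^\delta w$.

The potential is given by

$$W_0(u)=\begin{cases}1,&|u|\le\tau,\\ r^2S/\alpha^2,&\tau<|u|\le\sqrt2+\delta,\\ S^{2+2\delta}|u|^\ell,&|u|>\sqrt2+\delta,\end{cases}\qquad W_1(u)=\begin{cases}1,&|u|\le\tau,\\ S^{1+2\delta}|u|^\ell,&|u|>\tau.\end{cases}$$

We verify (10). In a regular cycle, $|u|\le\tau$ forces acceptance, and acceptance implies $|u|<1$. If $y$ is not accepted, it has the sign of $u$.

*Rules 2 and 3.* For large $S$, a regular cycle using either rule has $\Psi'\le(\alpha^2/S)\Psi$. There are three cases.

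- In mode $0$ with $\tau<|u|\le\sqrt2+\delta$, we have $\big||u|-\beta\big|\le r-\delta\le r\tau$. Thus $|u'|\le\tau$ and $\Psi'=r^2w^2=(\alpha^2/S)\Psi$.
- In mode $0$ with larger $|u|$, we have $|u'|\le|u|/r$. Thus $\Psi'\le r^{2-\ell}\Psi/S$.
- In mode $1$, the identity $\ell\delta=1+2\delta$ gives $\Psi'\le w^2S^{2\delta}\max(1,|u|^\ell)\le\tau^{-\ell}\Psi/S$.

The last two bounds suffice because $\alpha\to\infty$.

*Rule 1.* Here $u'=-\zeta/\alpha$. The contribution to (10) is at most $(w^2/S)\,\alpha^2EW_0(Z/\alpha)$. We have

$$\Pr(Z>\tau\alpha)\le2\bar\Phi(\tau\alpha-1/A)+2\bar\Phi(A)=(1+o(1))\mu .$$

By (9), the outer range of $W_0$ contributes at most $S^{2+2\delta-(\sqrt2+\delta)^2+o(1)}=o(1/L)$ to the expectation. Therefore

$$\alpha^2EW_0(Z/\alpha)\le\alpha^2+2r^2/\kappa+o(1). \tag{15}$$

If $|u|\le\tau$, then $\Psi=w^2$ and only rule 1 occurs in a regular cycle. If $|u|>\tau$, then $w^2=O(L/S)\Psi$, so rule 1 adds only $o(1/S)\Psi$ to the bound for rules 2 and 3. Thus (10) holds with $\lambda=\alpha^2+2r^2/\kappa+o(1)$. Since $2r^2/\kappa\to2$ as $\delta\to0$, Intermediate conclusion 2 shows that $\Lambda+\varepsilon$ is achievable for large $S$.

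**Summary (Theorem 1).** *For the limiter, let*

$$\Lambda=2\ln S-\ln\ln S+2-\ln(64\pi)-4\ln(1+\sqrt2),$$

*which is the value (11). For every $\varepsilon>0$ and all sufficiently large $S$, the loss $\Lambda-\varepsilon$ is unavoidable and the loss $\Lambda+\varepsilon$ is achievable.*

*Remark:* the performance of a single cycle cannot be sustained. Take $\sigma_v=0$, width $a\sigma_0$ with $a^2=2L-3\ln L$, and the estimate $a\sigma_0y/A$. Then

$$P_1/\sigma_0^2\le a^2/S+E(|\xi|-a)_+^2=(2L-3\ln L+O(1))/S .$$

This loss is smaller than $\Lambda$ by $2\ln L+O(1)$. Over many cycles, an over-modulation also delays all later refinement.

## V. Systems with Soft Characteristics

For a soft characteristic define, with $1/0=\infty$,

$$K_m=\int\frac{\varphi(x)\,dx}{[m\,g'(mx)]^2},\qquad K(g)=\inf_{m>0}K_m . \tag{16}$$

Since $\int mg'(mx)\,dx=2$, Hölder's inequality gives

$$K_m\ge K_*:=\frac14\Big(\int\varphi^{1/3}\Big)^3=\frac{3\sqrt3\,\pi}{2}\approx8.16. \tag{17}$$

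### A. Lower boundary of the MSE

Fix $0<\lambda<\lambda_1<K(g)$. For $R\ge4$, let $K_{m,R}$ be the integral in (16) restricted to $|x|\le R-2$. It is lower semicontinuous in $m$ by Fatou's lemma. It tends to infinity as $m\to0$, since $g'\le g'(0)$. It also does so as $m\to\infty$, since $mg'(m)\le2[g(m)-g(m/2)]\to0$.

The sets $\{m:K_{m,R}\le\lambda_1\}$ are therefore compact. They decrease with $R$ and have empty intersection, so we can fix $R$ for which the set is empty. The same properties of $K_m$ show that the infimum in (16) is attained.

For every $b$ and every $m>0$,

$$\int_{|x|\le R-2}\frac{\varphi(x)\,dx}{[m\,g'(b+mx)]^2}\ge K_{m,R}>\lambda_1. \tag{18}$$

Indeed, the sublevel sets of $(g')^{-2}$ are centred intervals, and shifting a centred interval cannot increase its truncated Gaussian measure.

Write $h(x)=Ag(b+mx)$ for an arbitrary first cycle. Let $\eta>0$ be a small constant, fixed in the first of two cases.

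*Case 1: $h$ increases by at most $\eta A$ on $[R-1,R]$ or on $[-R,1-R]$.* Cut that interval into $N=\lceil\eta A\rceil$ equal parts. On at least half of them, $h$ increases by at most $2$. On such a part $J$ it stays within $1$ of a constant $h_J$, so $\varphi(y-h(x))\ge\varphi(|y-h_J|+1)$. Hence

$$U_n(\varphi1_J,h)\ge2\bar\Phi(1)V_n(\varphi1_J).$$

Summing over these parts and using (8) gives

$$U_n(q,h)\ge\frac{\bar\Phi(1)\varphi(R)}{128R^6N^2}D_n .$$

Fix $\eta$ so small that this is at least $\lambda D_n/S$ for all large $S$.

*Case 2: both increases exceed $\eta A$.* By the mean value theorem and the unimodality of $g'$, we have $mg'(b+mx)\ge\eta$ for $|x|\le R-1$. Choose $T$ with $1-g(T)<\eta$. The two increases force $b+mx\in[-T,T]$ for $|x|\le R-1$, and hence $m\le T$.

For $|z|\le R-2$, put $s=1/h'(z)\le1/(\eta A)$. Uniform continuity of $g'$ on $[-T,T]$ gives $h(x)-h(z)=(x-z)/s+o(1)$ whenever $|x-z|\le Rs$. Thus

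$$q(x)\,\varphi(h(z)-h(x))\ge(1-o(1))\,\varphi(z)\,q\big((x-z)/s\big).$$

Apply (5) with $y=h(z)$ and $dy=dz/s$. By (18), for large $S$,

$$U_n(q,h)\ge(1-o(1))D_n\int_{|z|\le R-2}\frac{\varphi(z)\,dz}{h'(z)^2}\ge\frac{\lambda}{S}D_n .$$

*Intermediate conclusion 4:* for every fixed $\lambda<K(g)$ and all large $S$, we have $D_{n+1}\ge(\lambda/S)D_n$. The loss $\lambda$ is therefore unavoidable.

### B. Algorithm attaining the boundary

Suppose $K_{m_2}<\infty$, and fix $0<m<m_1<m_2$. We show that $K_m+\varepsilon$ is achievable for large $S$. This suffices, because $K_m\le(m_2/m)^2K_{m_2}$.

Monotonicity of $g'$ gives

$$2\bar\Phi(|u|/m_2)\le m_2^2K_{m_2}\,g'(u)^2. \tag{19}$$

Thus $g'>0$ and $g'(u)e^{u^2/(4m_1^2)}\to\infty$ as $|u|\to\infty$. For a constant $G$, put

$$f(u)=\min\big(g'(u),\,Ge^{-u^2/(4m_1^2)}\big),\qquad \lambda=E\,[mf(m\xi)]^{-2}.$$

The function $f$ is continuous, positive and nonincreasing in $|u|$. It equals the Gaussian term for large $|u|$. Since $f^{-2}\le(g')^{-2}+G^{-2}e^{u^2/(2m_1^2)}$, we can fix $G$ so that $\lambda\le K_m+\varepsilon/2$. By (17), $\lambda\ge K_m>1$.

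Choose $\delta$ with

$$(1-4\delta)\,m_1^2/m^2>1+2\delta. \tag{20}$$

Define $u_*>0$ by $Af(u_*)=S^{2\delta}$. Then $u_*^2=2(1-4\delta)m_1^2L+O(1)$.

The algorithm has one mode and starts with $w=\sigma_0/m$.

1. *Acceptance.* If $|y|\le Ag(u_*-1)$, compute $\hat u=g^{-1}(y/A)$. Set $B'=B+w\hat u$ and $w'=w/(mAf(\hat u))$.
2. *Expansion.* Otherwise keep $B$ and set $w'=S^\delta w$.

For the potential take

$$W(u)=\begin{cases}f(u)^{-2},&|u|\le u_*-2,\\ S^{1+2\delta}|u|^\ell,&|u|>u_*-2.\end{cases}$$

On $[-u_*,u_*]$ we have $f^{-2}\le S$, and the slope of $Ag$ is at least $S^{2\delta}$. In a regular cycle, $|u|\le u_*-2$ therefore forces acceptance. Conversely, acceptance implies $|u|<u_*$ and $|u-\hat u|\le S^{-\delta}$.

*Rule 1.* The function $\ln f$ is uniformly continuous on a fixed compact interval and has derivative $O(\sqrt L)$ on the rest of $[-u_*,u_*]$. So $f$ varies by a factor $1+o(1)$ between $u$ and $\hat u$. Since $g'\ge f$ and $A|g(u)-g(\hat u)|\le Z$,

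$$|u'|\le(1+o(1))\,mZ,\qquad w'^2=\frac{(1+o(1))\,w^2}{m^2Sf(u)^2}. \tag{21}$$

Next, $EW((1+o(1))mZ)\to m^2\lambda$. For the inner range this follows by dominated convergence, using (9) and $f(u)^{-2}=O(e^{u^2/(2m_1^2)})$. The outer range contributes at most

$$S^{1+2\delta-(1-4\delta)m_1^2/m^2+o(1)},$$

which tends to zero by (20).

Acceptance thus contributes at most $(\lambda+o(1))w^2f(u)^{-2}/S$ to (10). This equals $(\lambda+o(1))\Psi/S$ for $|u|\le u_*-2$. It is $o(1/S)\Psi$ for $u_*-2<|u|<u_*$.

*Rule 2.* For all $t$ we have $W(t)\le\max(f(1)^{-2},S^{1+2\delta}|t|^\ell)$. In a regular cycle, expansion requires $|u|>u_*-2$. Hence, for large $S$,

$$\Psi'\le w^2S^{2\delta}\max\big(f(1)^{-2},|u|^\ell\big)=\Psi/S .$$

This proves (10) with $\lambda+o(1)$, and Intermediate conclusion 2 applies.

Finally, (19) shows that $K(g)<\infty$ implies a Gaussian lower bound on $g'$. Conversely, such a bound makes $K_m$ finite for small $m$.

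**Summary (Theorem 2).** *Let $g$ be a soft characteristic. Each fixed loss below $K(g)$ is unavoidable, and each fixed loss above $K(g)$ is achievable, for all sufficiently large $S$. The constant $K(g)$ is finite if and only if $g'(u)\ge c_1e^{-c_2u^2}$ for some $c_1,c_2>0$ and all $u$.*

### C. The best characteristic

Equality in (17) holds exactly when $g'(mx)$ is proportional to $\varphi(x)^{1/3}$, that is, when $g(mx)=\mathrm{erf}(x/\sqrt6)$. This is the cube-root law of [8]. The infimum in (16) is attained, so no other soft characteristic has $K(g)=K_*$. Appendix A shows that arbitrary encoders cannot improve on $K_*$.

**Summary (Theorem 3).** *A soft characteristic has $K(g)\ge3\sqrt3\pi/2$, with equality if and only if $g(u)=\mathrm{erf}(cu)$ for some $c>0$. For all sufficiently large $S$, each fixed loss below $3\sqrt3\pi/2$ remains unavoidable even if the transmitter may send any function of the sample and the past observations with values in $[-A,A]$.*

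*Remark:* for $g=\tanh$,

$$K_m=\frac{3+4e^{2m^2}+e^{8m^2}}{8m^2}.$$

Taking $m=1/2$ gives $K(\tanh)<8.5$, which is within $0.18$ dB per cycle of the optimum.

## VI. Efficiency Relative to the Shannon Boundary

Let $\sigma_v=0$, and limit the mean signal power in each cycle to $Q^2=S/\Pi$. Thus $\Pi$ is the ratio of the peak and mean power limits. The rate-distortion bound on the MSE is $\sigma_0^2(1+Q^2)^{-n}$ [4], which is (1) with $\Pi=\alpha^2$.

Say that a system works *within a factor $\Gamma$* of this boundary if its MSE is at most $C\sigma_0^2[\Gamma/(1+Q^2)]^n$ for all $n$, with $C$ independent of $n$. For the limiter, Theorem 1 gives

$$\Gamma\,\Pi\ge\Lambda-o(1)=(2-o(1))\ln S. \tag{22}$$

Now take a soft characteristic with $K(g)<\infty$, and run the algorithm of Section V.B with a small fixed $m$. We bound its mean power.

A regular acceptance gives $|u'|\le2mZ$, and an expansion gives $|u'|=S^{-\delta}|u|$. An irregular cycle gives $|u'|\le S(|u|+S)$, with probability bounded by (9). Hence

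$$E|u_{k+1}|\le\tfrac12E|u_k|+O(1).$$

Since $E|u_1|\le m$, we get $\sup_kE|u_k|=O(1)$. By Markov's inequality, $|u_k|\le u_*-2$ with probability $1-o(1)$, uniformly in $k$. From (21) and $|g(u)|\le\min(1,g'(0)|u|)$, the mean power in every cycle is at most $(1+o(1))m^2g'(0)^2S$.

Thus any fixed $\Pi<[mg'(0)]^{-2}$ is admissible for large $S$, and the system works within any fixed factor larger than $K_m/\Pi$. By dominated convergence, $m^2g'(0)^2K_m\to1$ as $m\to0$.

*Summary:* assume noiseless feedback.

1. With the limiter, a bounded distance from the Shannon boundary requires a peak-to-mean ratio of order at least $\ln S$.
2. With a soft characteristic having $K(g)<\infty$, for each $\varepsilon>0$ one fixed ratio $\Pi$ allows operation within a factor $1+\varepsilon$ of the boundary at all sufficiently high SNR.

## VII. Concluding Remarks

When over-modulated samples are counted in the MSE, the limiter of [1] loses a factor of about $2\ln S$ in every cycle at high SNR, whatever the receiver does. A receiver with one extra bit of state attains the optimal loss to within any additive $\varepsilon$, using the over-modulation probability (14). Changing the amplifier removes the logarithm. With an error-function characteristic, the same simple transmitter asymptotically matches every peak-limited encoder.

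The results are asymptotic in $S$. We have not estimated the SNR at which the expansions become accurate, or optimized the constants in (3) and (4). The slow decrease of the MSE after the feedback-noise floor is reached is also outside the present analysis.

## References

[1] A. Platonov, "Optimal feedback systems with analogue adaptive transmitters," arXiv:1008.1427, 2010.

[2] A. Platonov, "Particularities of analog FCS optimization," arXiv:1304.5670, 2013.

[3] P. Elias, "Channel capacity without coding," *MIT Research Laboratory of Electronics, Quarterly Progress Report*, Oct. 1956.

[4] R. G. Gallager, B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010, pp. 6-17.

[5] A. D. Wyner, "On the Schalkwijk-Kailath coding scheme with a peak energy constraint," *IEEE Trans. Inf. Theory*, vol. 14, no. 1, 1968.

[6] O. Shayevitz, M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

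[7] A. Ben-Yishai, O. Shayevitz, "Interactive schemes for the AWGN channel with noisy feedback," arXiv:1509.03085, 2015.

[8] P. F. Panter, W. Dite, "Quantization distortion in pulse-count modulation with nonuniform spacing of levels," *Proc. IRE*, vol. 39, no. 1, 1951.

[9] D. Hui, D. L. Neuhoff, "Asymptotic analysis of optimal fixed-rate uniform scalar quantization," *IEEE Trans. Inf. Theory*, vol. 47, no. 3, 2001.

[10] K. Ying, Z. Yu, R. J. Baxley, G. T. Zhou, "Optimization of signal-to-noise-and-distortion ratio for dynamic range limited nonlinearities," arXiv:1408.0826, 2014.

[11] R. W. Brockett, D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 7, 2000.

[12] G. N. Nair, R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

[13] V. Kostina, Y. Peres, G. Ranade, M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686, 2018.

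[14] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[15] N. Merhav, "Exponential error bounds on parameter modulation-estimation for discrete memoryless channels," arXiv:1212.4649, 2012.

## Appendix A

Let $y_k=h_k(x,y_1,\dots,y_{k-1})+\xi_k$ with $|h_k|\le A$, and normalize $\sigma_0=1$. Any further randomness, including the $v_k$, may be revealed to the receiver and fixed. Put

$$p_k(x)=\varphi(x)1_{[-1,1]}(x)\prod_{i\le k}\varphi(y_i-h_i),\qquad F_k=\int p_k(x)^{1/3}dx .$$

Since $|h_k|\le A$,

$$\int_{|y_k|\le A+\sqrt A}F_k\,dy_k\ge F_{k-1}\int_{-\sqrt A}^{\sqrt A}\varphi^{1/3}.$$

Hölder's inequality then gives $\int F_k^3\,dy_k\ge\theta F_{k-1}^3$, where

$$\theta=\frac{\big(\int_{-\sqrt A}^{\sqrt A}\varphi^{1/3}\big)^3}{4(A+\sqrt A)^2}=\frac{K_*-o(1)}{S}.$$

For $t>0$, a second application of Hölder's inequality gives

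$$F_n^3\le\int p_n(x)\big[(x-\hat x_n)^2+t^2\big]dx\;\Big(\int_{-1}^1\frac{dx}{\sqrt{(x-\hat x_n)^2+t^2}}\Big)^2 .$$

The last integral is at most $2\,\mathrm{arsinh}(1/t)$. Integrating over the observations, we obtain

$$E(x-\hat x_n)^2+t^2\ge\frac{F_0^3\,\theta^n}{4\,\mathrm{arsinh}^2(1/t)} .$$

Take $t=t_0\theta^n$. The function $t\,\mathrm{arsinh}^2(1/t)$ is bounded, so for a small constant $t_0$ the term $t^2$ is at most half of the right side. Hence the MSE is at least $c\,\theta^n/(n+1)^2$, with $c>0$ depending only on $S$. This gives (3) for every fixed $\lambda<K_*$ and all sufficiently large $S$.
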